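# Deterministic Selection of Heterogeneous Sensors with Ratio 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ sensors is divided into $L$ disjoint classes. A prescribed number of sensors from each class, $M$ in total, must be chosen to maximize a normalized monotone submodular metric that can be evaluated exactly. Majumder, Pillai and Mulleti showed that joint greedy selection secures half of the optimum, and their bound approaches $1-1/e$ only for two classes in a limiting regime. The best deterministic algorithm known for arbitrary quotas has ratio $1-1/e-\varepsilon$ at a cost exponential in $1/\varepsilon$. We give a deterministic algorithm whose ratio exceeds $1-1/e$ for all quotas and which evaluates the metric $O(2^L L^2 NM\log^2(2M))$ times. For fixed $L$, this is the cost of greedy selection up to logarithmic factors. The cost remains polynomial for $L=O(\log N)$, and no polynomial number of evaluations yields a larger constant. For more classes, we prove a trade-off between cost and accuracy, and we attain $1-1/e$ at a cost subexponential in $L$. We also show that the homogeneous guarantee $1-(1-1/M)^M$ can be recovered with $N$ times the cost of our main algorithm, and that it needs $\Omega(N^2)$ evaluations already for two classes.

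## I. Introduction

Monitoring networks often combine a few accurate instruments with many inexpensive ones. Power and bandwidth then limit how many sensors of each kind can be active. The designer has a quota for every class and must fill all the quotas so that the chosen measurements are jointly as informative as possible.

With one class and a monotone submodular metric, greedy selection achieves a fraction $1-1/e$ of the optimum [2]. No algorithm making polynomially many evaluations achieves a larger constant [4]. For several classes, Majumder, Pillai and Mulleti [1] studied joint greedy selection (JGS). Their main theorem gives the ratio $1/2$, an instance of the classical bound for matroids [3]. For two classes they also give a bound that depends on when the first quota is filled. It tends to $1-1/e$ when the quotas are very unequal and this happens late.

Class quotas form a partition matroid, so more general algorithms apply. With randomization, $1-1/e$ is achieved by continuous greedy [5] and by non-oblivious local search [6]. Ganz Rozenman et al. [7] recently obtained $(1-\varepsilon)(1-1/e)$ in nearly linear time from a Poisson process of swaps. These guarantees hold in expectation or with high probability.

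Less is known about deterministic algorithms. After the ratio $0.5008$ of [8], Buchbinder and Feldman [9] obtained $1-1/e-\varepsilon$ with $2^{O(1/\varepsilon)}\tilde O(NM)$ evaluations, and asked whether the dependence on $1/\varepsilon$ can be polynomial. Sun, Zhang and Zhang [10] showed that serving the classes in proportion to their quotas gives $1-1/e-O(1/M_1)$, where $M_1$ is the smallest quota. A related block rule appears in [11].

Both deterministic guarantees fall short of $1-1/e$. The usual remedy is to guess $p$ sensors of an optimal solution, which costs a factor $N^p$ and gains about $p/M$. Combined with [9], this gives a polynomial bound only when $M=O(\log N)$. Combined with the bound of [10], it needs $p$ of order $M/M_1\ge L$.

This paper makes the following contributions, all for normalized monotone submodular metrics.

- We give a deterministic algorithm whose ratio exceeds $1-1/e$ for every choice of quotas. It makes $O(2^LL^2NM\log^2(2M))$ evaluations, all on sets that respect the quotas (Theorem 1). We know of no earlier deterministic algorithm that reaches $1-1/e$ at nearly the cost of JGS, even for $L=2$.
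- We give a trade-off for networks with many classes (Theorem 2). When all quotas equal $\mu$, it yields $1-1/e-O(1/(\mu\log N))$ at polynomial cost. The losses in [9] and [10] at polynomial cost are $O(1/\log N)$ and $O(1/\mu)$.
- A further factor $N$ in the cost of Theorem 1 recovers the homogeneous bound $1-(1-1/M)^M$. This factor cannot be avoided in general (Theorem 3).
- For any $L$, the ratio $1-1/e$ is attained deterministically with $\exp\big(O(\sqrt{L\log(2L)\log N})\big)\,\mathrm{poly}(N)$ evaluations (Theorem 4).

Several ingredients come from earlier work. The differential inequality is that of continuous greedy [5]. Swapping elements while their inclusion probabilities grow is the idea of [7], which is related to [6]. The proportional schedule is as in [10], and keeping one fractional element per class recalls pipage rounding [12]. Our shared lanes adapt the $\ell$ disjoint sets of [9]. A rank-dependent margin above $1-1/e$ appears in [13]. What we add is a process that is fractional in only $L$ coordinates, a deterministic swap rule whose gains pay for its errors, and a degree argument that removes the remaining error.

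Section II states the problem, and Section III recalls greedy selection. Section IV presents the algorithm and its guarantees. Section V treats partial enumeration, and Section VI concludes. Theorems 1 and 2 are proved in the appendices.

Sets are written in calligraphic letters. For a set function $\mathcal C$, we write $\mathcal C(v\mid\mathcal A)=\mathcal C(\mathcal A\cup\{v\})-\mathcal C(\mathcal A)$, which is zero when $v\in\mathcal A$.

## II. Problem Definition

The $N\ge2$ sensors are partitioned into classes $\mathcal S_1,\dots,\mathcal S_L$ with integer quotas $1\le M_i\le|\mathcal S_i|$. We number the classes so that $M_1\le\dots\le M_L$ and put $M=\sum_iM_i$. As in [1], the problem is

$$
\max\ \mathcal C(\mathcal T)\quad\text{subject to}\quad|\mathcal T\cap\mathcal S_i|=M_i,\quad i=1,\dots,L. \tag{P1}
$$

Throughout, $\mathcal C$ is normalized, monotone and submodular. That is, $\mathcal C(\varnothing)=0$ and

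$$
\mathcal C(v\mid\mathcal A)\ge\mathcal C(v\mid\mathcal B)\ge0\qquad\text{whenever }\mathcal A\subseteq\mathcal B. \tag{1}
$$

A *query* returns the exact value of $\mathcal C$ on one set, and the cost of an algorithm is its number of queries. A set is *admissible* if it has at most $M_i$ sensors in each $\mathcal S_i$. Any admissible set can be completed to a feasible one without lowering its value.

Let $\mathcal O$ be an optimal set, $\mathrm{OPT}=\mathcal C(\mathcal O)$, and $\tau=\max_v\mathcal C(\{v\})$. Then $\tau\le\mathrm{OPT}\le M\tau$, and every marginal gain is at most $\tau$. If $\tau=0$, all sets are optimal, so we assume $\tau>0$.

## III. Greedy Selection and Its Limitation

The analysis of greedy methods rests on a consequence of (1):

$$
\sum_{o\in\mathcal O}\mathcal C(o\mid\mathcal A)\ge\mathrm{OPT}-\mathcal C(\mathcal A)\qquad\text{for every }\mathcal A. \tag{2}
$$

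With one class, (2) shows that each greedy step closes a fraction $1/M$ of the remaining gap. This gives the ratio

$$
1-(1-1/M)^M \tag{3}
$$

with $O(NM)$ queries [2].

JGS applies the same rule to the classes that still have room, also with $O(NM)$ queries. Once a class is full, its terms in (2) no longer correspond to available moves. This is the source of the ratio $1/2$. The algorithm below keeps a move available in every class until the end.

## IV. A Tentative Greedy Selection Algorithm

### A. Proposed Algorithm

Tentative greedy selection (TGS) runs a clock $t$ from $0$ to $1$. It maintains a set $\mathcal T$ of committed sensors and one *tentative* sensor $s_i\in\mathcal S_i$ for each class. The tentative sensor has weight

$$
\theta_i(t)=M_it-\lfloor M_it\rfloor .
$$

It may be replaced while its weight grows, and it is committed when the weight reaches one.

Each tentative sensor is placed in a *lane* $c_i$. The algorithm has integer parameters $0\le k\le L$ and $\ell\ge1$. Each class $i\le k$ has a private lane, and each class $i>k$ may use any of $\ell$ shared lanes. The main case is $k=L$, in which all lanes are private and $\ell$ plays no role.

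Give each lane $c$ an independent variable $U_c$, uniform on $[0,1)$. Call class $i$ *present* if $U_{c_i}<\theta_i(t)$. For a state $\sigma=(\mathcal T,(s_i,c_i)_{i\le L})$, define

$$
\mathcal R=\mathcal T\cup\{s_i: i\text{ is present}\},\qquad F(t,\sigma)=\mathbb E\,\mathcal C(\mathcal R). \tag{4}
$$

This expectation is a finite sum, with at most $2^L$ terms, and the algorithm computes it exactly. Nothing is sampled.

A *replacement* in class $i$ changes $(s_i,c_i)$ to a pair $(v,c)$, where $v\in\mathcal S_i$ and $c$ is a lane allowed for $i$. Its *gain* is the resulting change in $F(t,\cdot)$. We permit $v\in\mathcal T$. A third parameter, an integer $b\ge1$, sets the precision.

**Algorithm 1 (TGS).**

1. Set $K=12Mb$, $Z=2^bM\prod_iM_i$, $\lambda=2^{-b}\tau$ and $\mathcal T=\varnothing$. Choose the pairs $(s_i,c_i)$ arbitrarily.
2. For $t=0,\frac1Z,\dots,1-\frac1Z$:
   - (a) While some replacement has gain at least $\lambda$ at time $t$, perform the first one in a fixed order and set $\lambda\leftarrow(1+1/K)\lambda$.
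   - (b) For every $i$ such that $M_i(t+1/Z)$ is an integer, add $s_i$ to $\mathcal T$. This is a *commitment* at time $t+1/Z$.
3. Complete $\mathcal T$ to a feasible set $\mathcal T^*$ and return it.

Class $i$ makes exactly $M_i$ commitments, so step 3 is possible. The threshold $\lambda$ rises with each replacement. A higher threshold tolerates worse tentative sensors, but the replacements that raised it have already gained enough to cover that loss.

### B. Performance Guarantee

**Theorem 1.** *Let $\mathcal C$ be normalized, monotone and submodular. Run TGS with $k=L$ and with $b$ the least positive integer such that*

$$
2^b\ge48Mb\,\big(52(L+1)Mb^2\big)^{L+1}. \tag{5}
$$

*Put $\beta=(52(L+1)Mb^2)^{-(L+1)}$. Then, for all quotas,*

$$
\mathcal C(\mathcal T^*)\ge\Big(1-\frac1e+\frac{\beta}{32}\Big)\mathrm{OPT}>\Big(1-\frac1e\Big)\mathrm{OPT}.
$$

*The algorithm is deterministic and makes $O(2^LL^2NM\log^2(2M))$ queries, all on admissible sets.*

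The proof is in Appendix B. When $2^L$ is too large, the classes with larger quotas can share lanes.

**Theorem 2.** *Let $\mathcal C$ be normalized, monotone and submodular, and let $0\le k<L$, $\ell\ge1$ and $0<\varepsilon<1$. Let $D$ be the number of distinct values among $M_{k+1},\dots,M_L$, and put*

$$
\Phi=2^k\,\min\{1+D,\ 1+L/\ell\}^{\ell}.
$$

*Run TGS with $b$ the least positive integer such that $12Mb\,2^{-b}\le\varepsilon$. It makes $O\big(\Phi NM(L+\log^2(2M/\varepsilon))\big)$ queries, and its output satisfies both*

$$
\mathcal C(\mathcal T^*)\ge\Big(1-\frac1e-\frac1{e\,\ell M_{k+1}}-\varepsilon\Big)\mathrm{OPT} \tag{6}
$$

*and*

$$
\mathcal C(\mathcal T^*)\ge\Big(1-\frac1e\Big)\Big(\mathrm{OPT}-\frac{L\tau}{\ell}\Big)-\frac{\varepsilon\tau}{e}. \tag{7}
$$

The proof is in Appendix C.

### C. Analysis of the Performance Guarantee

Theorem 1 raises the constant in [1, Theorem 1] from $1/2$ to $1-1/e$. For two classes it gives the limiting value discussed after [1, Theorem 2], with no condition on the quotas or on the course of the run.

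The constant is optimal. By [4], for each $\delta>0$, no algorithm with polynomially many queries has ratio $1-1/e+\delta$ on all one-class instances. Adding classes of worthless sensors extends this to every fixed $L$. The cost cannot be nearly linear in $N$ either. A deterministic algorithm with ratio $1-1/e$ needs $\Omega(N^{4/3})$ queries already for $L=1$ and $M=\lfloor N^{2/3}\rfloor$ [15, Theorem 18].

Two choices in Theorem 2 give polynomial cost for any number of classes, with $\varepsilon=N^{-2}$.

- Take $\ell=1$ and $k=\lfloor\log_2N\rfloor<L$. The loss is then $O(1/M_{k+1})$, so the $k$ smallest quotas do not affect it.
- If all quotas equal $\mu$, take $k=0$ and $\ell=\lceil\log_2N\rceil$. Then $\Phi\le2N$ and the loss is $O(1/(\mu\log N))$.

The fine grid in Algorithm 1 need not be scanned point by point. In the setting of Theorem 1, between changes of state, each gain is a polynomial in $t$ of degree at most $L$ with known coefficients. Sturm sequences and bisection locate the first grid point at which it reaches $\lambda$ in $\mathrm{poly}(L,\log Z)$ arithmetic operations. The whole run therefore takes $2^L\mathrm{poly}(N)$ such operations.

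## V. Partial Enumeration

We now combine TGS with the standard device of guessing part of the optimum [5], [6], [14]. For an admissible set $\mathcal G$, the *residual instance* has the sensors outside $\mathcal G$, the quotas $M_i-|\mathcal G\cap\mathcal S_i|$, and the metric $\mathcal A\mapsto\mathcal C(\mathcal G\cup\mathcal A)-\mathcal C(\mathcal G)$. Classes with residual quota zero are dropped. The residual metric is again normalized, monotone and submodular. If $\mathcal G\subseteq\mathcal O$, the residual optimum is at least $\mathrm{OPT}-\mathcal C(\mathcal G)$.

### A. Recovering the Homogeneous Bound

**Theorem 3.**

*(a) A deterministic algorithm with $O(2^LL^2N^2M\log^2(2M))$ queries solves (P1) with ratio $1-\frac1e(1-\frac1M)$, which is at least (3).*

*(b) Let $L=2$, $M_1=M_2=1$ and $|\mathcal S_1|=|\mathcal S_2|=N/2$. Every algorithm, possibly randomized, that makes at most $Q$ queries has expected ratio at most $0.7+2.4(Q+1)/N^2$ on some instance. Hence attaining the value $3/4$ of (3) requires $Q\ge N^2/48-1$.*

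*Proof.* (a) For each sensor $v$, apply Theorem 1 to the residual instance of $\{v\}$, add $v$, and keep the best result. Some $v\in\mathcal O$ has $\mathcal C(\{v\})\ge\mathrm{OPT}/M$. Its run gives at least

$$
\mathcal C(\{v\})+\Big(1-\frac1e\Big)\big(\mathrm{OPT}-\mathcal C(\{v\})\big)\ge\Big(1-\frac1e+\frac1{eM}\Big)\mathrm{OPT}.
$$

The comparison with (3) follows from $(1-1/M)^{M-1}\ge1/e$.

(b) We hide an optimal pair, in the manner of [4]. Define $d(u,w)$ by the table below, with $d(u,w)=0$ if $u\ge3$ or $w\ge3$.

| | $u=0$ | $u=1$ | $u=2$ |
|---|---|---|---|
| $w=0$ | 1 | 0.5 | 0.2 |
| $w=1$ | 0.5 | 0.3 | 0.1 |
| $w=2$ | 0.2 | 0.1 | 0 |

The function $d$ is symmetric. The differences $d(u,w)-d(u+1,w)$ are nonnegative and nonincreasing in both arguments. Hence $\mathcal C_0(\mathcal A)=1-d(|\mathcal A\cap\mathcal S_1|,|\mathcal A\cap\mathcal S_2|)$ is normalized, monotone and submodular. The table also satisfies

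$$
d(u+1,w)+d(u,w+1)\le d(u,w). \tag{8}
$$

Choose $(o_1,o_2)\in\mathcal S_1\times\mathcal S_2$ uniformly. Let $\mathcal C(\mathcal A)=1$ if $\mathcal A$ contains both sensors, and $\mathcal C(\mathcal A)=\mathcal C_0(\mathcal A)$ otherwise. This metric is monotone, and $\mathrm{OPT}=1$. For submodularity we need, for distinct $v,v'\notin\mathcal A$,

$$
\mathcal C(\mathcal A\cup\{v\})+\mathcal C(\mathcal A\cup\{v'\})\ge\mathcal C(\mathcal A)+\mathcal C(\mathcal A\cup\{v,v'\}).
$$

If $\mathcal A\cup\{v,v'\}$ does not contain the pair, this is inherited from $\mathcal C_0$. If $\mathcal A\cup\{v\}$ or $\mathcal A\cup\{v'\}$ contains it, this follows from monotonicity. Otherwise $\{v,v'\}=\{o_1,o_2\}$, and the inequality is (8).

Fix the algorithm's random choices and run it on $\mathcal C_0$, counting its output as one more query. A set with $\mathcal C_0<1$ contains at most two pairs from $\mathcal S_1\times\mathcal S_2$. So the hidden pair lies in such a queried set with probability at most $8(Q+1)/N^2$. If it does not, the run on $\mathcal C$ is identical and returns value $0.7$. The expected value is therefore at most $0.7+0.3\cdot8(Q+1)/N^2$. Averaging over the random choices, some fixed pair satisfies the same bound. ∎

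### B. The Ratio $1-1/e$ with Many Classes

**Theorem 4.** *For all $L$ and all quotas, a deterministic algorithm solves (P1) with ratio $1-1/e$ using $e^{3X}\mathrm{poly}(N)$ queries, where $X=\sqrt{L\ln(2L)\ln N}$.*

*Proof.* Let $p=\lceil X/\ln N\rceil$ and $\ell=\lceil2L/p\rceil$. If $M\le p$, use exhaustive search. Otherwise, do the following for each admissible set $\mathcal G$ of size $p$.

Form the residual instance and delete every sensor with $\mathcal C(v\mid\mathcal G)>\mathcal C(\mathcal G)/p$. Skip $\mathcal G$ if some quota can no longer be filled. Otherwise, run TGS with $k=0$, this $\ell$ and $\varepsilon=1/10$, and add $\mathcal G$ to its output. Return the best set found.

Consider the set $\mathcal G$ obtained from $p$ greedy steps within $\mathcal O$. For $o\in\mathcal O\setminus\mathcal G$, the gain $\mathcal C(o\mid\mathcal G)$ is at most each of the $p$ greedy gains, and so at most $\mathcal C(\mathcal G)/p$. Thus no sensor of $\mathcal O\setminus\mathcal G$ is deleted. The residual instance has $\tau\le\mathcal C(\mathcal G)/p$, and $\ell p\ge2L$. By (7), this run gives at least

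$$
\mathcal C(\mathcal G)+\Big(1-\frac1e\Big)\Big(\mathrm{OPT}-\frac32\mathcal C(\mathcal G)\Big)-\frac{\mathcal C(\mathcal G)}{10e}\ \ge\ \Big(1-\frac1e\Big)\mathrm{OPT},
$$

because $1-\frac32(1-\frac1e)-\frac1{10e}>0$.

There are at most $N^p\le Ne^X$ choices of $\mathcal G$. Since $\ln(2L)\le2\ln N$, we have $p\le\lceil\sqrt{2L}\rceil\le2L$. Hence

$$
\Phi\le(1+p/2)^{2L/p+1}\le(2L)^{2L/p+1}\le2Le^{2X},
$$

and the query bound follows from Theorem 2. ∎

## VI. Conclusion

With a fixed number of classes, heterogeneous sensor selection admits the optimal ratio $1-1/e$ deterministically, for arbitrary quotas and at nearly the cost of greedy selection. The cost stays polynomial up to logarithmically many classes.

For larger $L$, our algorithms either lose a term that decreases with the quotas or use superpolynomially many queries. We do not settle the question of [9] for general matroids. The guarantees concern the submodular metric under exact evaluation, and we have not tested the algorithms numerically.

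## Appendix A: Properties of TGS

For $t\in[j/Z,(j+1)/Z)$, let $\sigma(t)$ be the state after step 2(a) at time $j/Z$. Write $F(t)=F(t,\sigma(t))$, and let $F(1)$ be the value of the final committed set. Then $F(0)=0$ and $F(1)\le\mathcal C(\mathcal T^*)$.

A commitment turns a sensor of weight one into a member of $\mathcal T$ and resets the weight to zero, so it causes no jump in $F$. The only jumps are the gains of replacements. Before time $1$, the set $\mathcal T$ has at most $M_i-1$ sensors from class $i$. Hence $\mathcal R$ is always admissible and $0\le F\le\mathrm{OPT}$.

Call $t$ *regular* if it is not a grid point and $\theta_i(t)\ne\theta_j(t)$ whenever $M_i\neq M_j$. All but finitely many times are regular. Fix a state and a regular time. List the classes in each lane by decreasing weight, breaking ties by index. Let $\mathcal R^{-c}$ consist of $\mathcal T$ and the tentative sensors of the present classes outside lane $c$. Define

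$$
a_i=\mathbb E\,\mathcal C\big(s_i\ \big|\ \mathcal R^{-c_i}\cup\{s_j: j\text{ precedes }i\text{ in lane }c_i\}\big)\in[0,\tau].
$$

Let $g_i\ge0$ be the largest gain of a replacement in class $i$, where the trivial replacement is included. Put

$$
\rho_i=\frac{g_i}{\theta_i},\qquad r=\sum_{i=1}^LM_i\rho_i,\qquad\Delta=\frac1\ell\sum_{i>k}a_i .
$$

**Lemma 1.** *For every state and every regular time, $\partial_tF=\sum_iM_ia_i\in[0,M\tau]$. Moreover, $\rho_i\le\tau$ and*

$$
\partial_tF\ge\mathrm{OPT}-F-\Delta-r. \tag{9}
$$

*Proof.* The present classes of lane $c$ form an initial segment of its list, and $\mathcal R^{-c}$ is independent of $U_c$. Telescoping along the list gives

$$
F=\mathbb E\,\mathcal C(\mathcal R^{-c})+\sum_{i:\,c_i=c}\theta_ia_i. \tag{10}
$$

Near a regular time the lists are fixed, and $F$ is a polynomial in the weights. In (10), neither the first term nor the coefficients $a_i$ depend on the weights in lane $c$. The partial derivative in $\theta_i$ is therefore $a_i$. Since $\theta_i'=M_i$, the formula for $\partial_tF$ follows.

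Let $\mathcal R_{-i}$ consist of $\mathcal T$ and the tentative sensors of the present classes other than $i$. Put

$$
m_i(v,c)=\mathbb E\big[\mathcal C(v\mid\mathcal R_{-i})\ \big|\ U_c<\theta_i\big]\in[0,\tau].
$$

After replacing $(s_i,c_i)$ by $(v,c)$, the value of (4) is $\mathbb E\,\mathcal C(\mathcal R_{-i})+\theta_im_i(v,c)$. If $m_i^*$ is the maximum of $m_i$ over the allowed pairs, then $\rho_i=m_i^*-m_i(s_i,c_i)\le\tau$.

When $U_{c_i}<\theta_i$, every class preceding $i$ in its lane is present. So $\mathcal R_{-i}$ contains the conditioning set in the definition of $a_i$. That set is independent of $U_{c_i}$, and (1) gives $a_i\ge m_i(s_i,c_i)$. Hence

$$
\partial_tF\ge\sum_iM_im_i^*-r. \tag{11}
$$

If $k=L$, let $\mathcal R^+=\mathcal R$. Otherwise, choose a shared lane $c$ with $\sum_{i:c_i=c}a_i\le\Delta$, and let $\mathcal R^+=\mathcal R^{-c}\cup\{s_j:c_j=c\}$. Telescoping and (10) give

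$$
\mathbb E\,\mathcal C(\mathcal R^+)=\mathbb E\,\mathcal C(\mathcal R^{-c})+\sum_{i:c_i=c}a_i\le F+\Delta .
$$

The bound $\mathbb E\,\mathcal C(\mathcal R^+)\le F+\Delta$ also holds when $k=L$. In both cases $\mathcal R_{-i}\subseteq\mathcal R^+$ for every $i$.

Let $o\in\mathcal O\cap\mathcal S_i$. If $i\le k$, then $\mathcal R_{-i}$ is independent of $U_{c_i}$, so $m_i(o,c_i)\ge\mathbb E\,\mathcal C(o\mid\mathcal R^+)$. If $i>k$, then $\mathcal R^+$ is independent of $U_c$, so $m_i(o,c)\ge\mathbb E\,\mathcal C(o\mid\mathcal R^+)$. Summing over $\mathcal O$ and using (2),

$$
\sum_iM_im_i^*\ge\sum_{o\in\mathcal O}\mathbb E\,\mathcal C(o\mid\mathcal R^+)\ge\mathrm{OPT}-F-\Delta .
$$

Together with (11), this proves (9). ∎

In particular, $F(t)$ is nondecreasing. From now on, $r(t)$ and $\Delta(t)$ refer to the state $\sigma(t)$, and we put $\varepsilon_b=12Mb\,2^{-b}$.

**Lemma 2.** *TGS performs $J\le12Mb^2$ replacements, and their total gain $\Gamma$ satisfies*

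$$
\Gamma\ge2\int_0^1e^tr(t)\,dt-\varepsilon_b\tau. \tag{12}
$$

*Proof.* After $j$ replacements the threshold is $\lambda_j=\lambda_0(1+1/K)^j$, where $\lambda_0=2^{-b}\tau$. These replacements have gained at least

$$
\lambda_0+\dots+\lambda_{j-1}=K(\lambda_j-\lambda_0).
$$

They have gained at most $\mathrm{OPT}\le M\tau$, so $\lambda_j\le\tau/2+\tau/12\le\tau$. Since $(1+1/K)^K\ge2$, we get $j\le Kb$. Thus the algorithm terminates, $J\le12Mb^2$, and $\Gamma\ge K\lambda_J-\varepsilon_b\tau$.

At the end of step 2(a), every gain is below $\lambda_J$. Before the next grid point, Lemma 1 shows that $F(\cdot,\sigma)$ increases by an amount in $[0,M\tau/Z]$ for each fixed state $\sigma$. As $M\tau/Z\le\lambda_0$, we have $g_i\le2\lambda_J$ at all regular times. Since $\tau\le2^b\lambda_J$,

$$
\rho_i\le\min\{\tau,\ 2\lambda_J/\theta_i\}\le2\lambda_J\min\{2^{b-1},\ 1/\theta_i\}.
$$

When $t$ is uniform on $[0,1]$, so is $\theta_i(t)$. Also,

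$$
\int_0^1\min\{2^{b-1},1/\theta\}\,d\theta=1+(b-1)\ln2\le b .
$$

Therefore $\int_0^1e^tr\,dt\le2eMb\lambda_J\le K\lambda_J/2$, and (12) follows. ∎

**Lemma 3.** *Let $\kappa\in(0,1]$ and $B\in\mathbb R$, and put $q=F'-\kappa(B-F)$. If $q\ge-r$ at all regular times, then*

$$
e^\kappa\big(B-F(1)\big)\le B+\varepsilon_b\tau-\int_0^1e^{\kappa t}|q(t)|\,dt .
$$

*Proof.* Let $z(t)=e^{\kappa t}(B-F(t))$. Then $z(0)=B$ and $z'=-e^{\kappa t}q$. Each replacement lowers $z$ by at least its gain, so

$$
z(1)\le B-\Gamma-\int_0^1e^{\kappa t}q\,dt .
$$

Since $r\ge0$ and $q\ge-r$, we have $q\ge|q|-2r$. Substitute this and apply (12). ∎

**Lemma 4.** *TGS can be run with $O(2^LN(J+M))$ queries if $k=L$, and with $O(\Phi N(J+LM))$ queries otherwise. Every queried set is admissible.*

*Proof.* The present classes of a lane are those whose weights exceed a threshold. A private lane thus has two possible patterns. A shared lane containing $n$ classes has at most $1+\min\{n,D\}$ patterns, because equal quotas give equal weights. The number of joint patterns is at most $2^L$ if $k=L$. Otherwise it is at most $\Phi$, by the inequality of arithmetic and geometric means.

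For each joint pattern and each class $i$, query the corresponding set $\mathcal R_{-i}$ and the sets $\mathcal R_{-i}\cup\{v\}$ for $v\in\mathcal S_i$. These sets are admissible, and there are at most $2N$ of them per pattern. Their values determine $F$ and the gains of all replacements.

This table needs updating only after a replacement, a commitment, or a change in the order of the weights within a shared lane. Apart from commitments, the order of $\theta_i$ and $\theta_j$ changes only when $M_i\ne M_j$ and $(M_i-M_j)t$ is an integer. There are at most $\sum_{i<j}|M_i-M_j|\le LM$ such times in $(0,1]$. Computing $\tau$ takes $N$ further queries. ∎

## Appendix B: Proof of Theorem 1

Here $k=L$, so $\Delta=0$. By (9), Lemma 3 applies with $\kappa=1$ and $B=\mathrm{OPT}$. Put

$$
Y=\mathrm{OPT}-F(1)\ge0,\qquad I=\int_0^1e^t|q(t)|\,dt .
$$

Condition (5) says that $\varepsilon_b\le\beta/4$. Since $\tau\le\mathrm{OPT}$, Lemma 3 gives

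$$
eY+I\le(1+\beta/4)\,\mathrm{OPT}. \tag{13}
$$

It remains to bound $I$ from below. If $q$ vanished, the gap $\mathrm{OPT}-F$ would decay exactly exponentially. We show that this is incompatible with its being a polynomial of low degree on a long interval.

Replacements and commitments cut $(0,1)$ into at most $J+M\le13Mb^2$ open intervals. One of them has length at least $(L+1)h$, where

$$
h=\frac1{13(L+1)Mb^2}.
$$

On this interval the state is fixed, $F$ is affine in each of the $L$ weights, and each weight is affine in $t$. Hence $\mathrm{OPT}-F$ agrees there with a polynomial $y$ of degree at most $L$.

Let $t_0$ be the left endpoint of the interval, let $t_j=t_0+jh$ for $0\le j\le L+1$, and let $z(t)=e^ty(t)$. Since $F$ is nondecreasing, $z(t_0)\ge y(t_0)\ge Y$. Since $z'=-e^tq$ on the interval, $|z(t_0)-z(t_j)|\le I$ for all $j$.

The finite difference of order $L+1$ of $y$ is zero. Multiplying it by $e^{t_0}$ gives

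$$
\sum_{j=0}^{L+1}(-1)^j\binom{L+1}{j}e^{-jh}z(t_j)=0 .
$$

By the binomial theorem,

$$
z(t_0)\,(1-e^{-h})^{L+1}=\sum_{j=0}^{L+1}(-1)^j\binom{L+1}{j}e^{-jh}\big(z(t_0)-z(t_j)\big)\le2^{L+1}I .
$$

As $1-e^{-h}\ge h/2$, we conclude that $I\ge(h/4)^{L+1}Y=\beta Y$. Substituting in (13) and using $\beta\le1$,

$$
\frac{Y}{\mathrm{OPT}}\le\frac{1+\beta/4}{e+\beta}=\frac1e-\frac{\beta\,(1-e/4)}{e(e+\beta)}\le\frac1e-\frac\beta{32}.
$$

Since $\mathcal C(\mathcal T^*)\ge F(1)$, this proves the ratio.

Finally, $L\le M$, so (5) holds with $b=\lceil C_0L\log_2(2M)\rceil$ for a sufficiently large absolute constant $C_0$. Thus the least solution satisfies $b=O(L\log(2M))$. Lemmas 2 and 4 give $O(2^LNMb^2)=O(2^LL^2NM\log^2(2M))$ queries, all on admissible sets. ∎

## Appendix C: Proof of Theorem 2

Put $x=\ell M_{k+1}$ and $\kappa=x/(x+1)$. Every class $i>k$ has $M_i\ge M_{k+1}$, so Lemma 1 gives $\Delta\le F'/x$. By (9),

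$$
F'\ge\kappa\,(\mathrm{OPT}-F-r)\ge\kappa\,(\mathrm{OPT}-F)-r .
$$

Apply Lemma 3 with $B=\mathrm{OPT}$. Since $\varepsilon_b\le\varepsilon$ and $\tau\le\mathrm{OPT}$,

$$
\mathrm{OPT}-F(1)\le(e^{-\kappa}+\varepsilon)\,\mathrm{OPT}.
$$

The inequality $e^u\le1/(1-u)$ at $u=1/(x+1)$ gives $e^{-\kappa}\le(1+1/x)/e$. This proves (6).

Next, $a_i\le\tau$ gives $\Delta\le L\tau/\ell$. By (9), Lemma 3 also applies with $\kappa=1$ and $B=\mathrm{OPT}-L\tau/\ell$. It yields $e(B-F(1))\le B+\varepsilon\tau$, which proves (7).

Finally, $b=O(\log(2M/\varepsilon))$, and the query bound follows from Lemmas 2 and 4. ∎
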